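# On-line learning by one weight change per mistake

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following rule for a network with binary weights: after a wrong answer, flip one weight, chosen uniformly among those whose flip corrects the answer. This is the 0-temperature on-line Gibbs algorithm with the smallest possible learning step. We allow the network to be designed for the concept class and to receive a few fresh random bits with each question.

We determine the finite classes for which some such network, with polynomially many weights, makes polynomially many mistakes in expectation, from every initial state and on every adaptively chosen sequence of questions. They are exactly the classes of polynomial distribution-free statistical query complexity. For a general class the output of the network may be hard to compute. For halfspaces on the cube, whatever their margin, it is given by a circuit of polynomial size. A variant attains any prescribed average error when the teacher errs independently with a fixed probability bounded away from $1/2$.

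**Key Words:** Supervised Learning, On-line Gibbs learning, Mistake Bounds, Statistical Queries

# 1 Introduction

The Perceptron convergence theorem (Novikoff (1962)) gives a strong guarantee for a very simple student. The student stores only its weights, moves only after a mistake, and moves by a bounded amount. Still, if the teacher has a margin, the number of mistakes is bounded on every sequence of questions.

Kim and Sompolinsky (1996) proposed a rule of this kind for arbitrary networks, the on-line Gibbs algorithm (OLGA). At temperature 0, a student that errs moves to the nearest state which answers correctly, if there is one within a given distance. Mendelson (2001) studied a variant and asked when its orbits converge to a correct state. He proved convergence when a single step may cross the whole space, the correct states have positive measure, and every state agrees with the teacher on a fixed proportion of the inputs. For a small constant step he showed that the orbits return to every neighborhood of the set of local minima. He left open the removal of the locality assumption and a general treatment of a noisy teacher.

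We ask for which concept classes such a rule can have a convergence theorem as strong as that of the Perceptron. We take binary weights and allow one of them to change per mistake. The rule is fixed, the initial state and the questions are chosen by an opponent, and we choose only the network, which may have a noise input.

The answer is the family of classes learnable from the statistical queries of Kearns (1998). This may be unexpected, since a statistical query is an average over a fixed distribution, and here there is no distribution. The main step is a minimax argument which shows that every such class can be learned against an opponent by reading one bit of each counterexample. The second step is a network on which the rule carries out any such learner, from any initial weights, and then comes to rest.

Section 2 contains the model, the results and some examples. Section 3 treats learners which read one bit of each mistake. In Section 4 we build the network and complete the proofs. Section 5 compares the results with earlier work, and shows that the normalization of the transition probabilities can change the number of mistakes exponentially. Section 6 lists some limitations.

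Throughout, $Z$ is a finite set of questions, $F$ is a class of functions $f:Z\to\{\pm1\}$, and $n\ge1$ satisfies $|Z|,|F|\le 2^n$. We write $P\psi$ for the integral of $\psi$ with respect to $P$, and put $\operatorname{sign}0=1$. In $\mathbb R^k$, $\operatorname{dist}$ is the $\ell_\infty$ distance, and the distance to the empty set is infinite.

# 2 The model and some examples

A *network with $m$ weights* consists of a finite probability space $\Omega$ and a function $h:X\times Z\times\Omega\to\{\pm1\}$, where $X=\{\pm1\}^m$ carries the Hamming metric. An input is a pair $v=(z,\omega)$, made of a question and a noise value. The teacher $f\in F$ ignores the noise. The on-line error $\mathcal E(x,v)$ is 1 if $h(x,v)\neq f(z)$, and 0 otherwise.

At stage $t$, an opponent who knows $f$ and the whole past, including the state $X_t$, selects $z_t$. Then $\omega_t$ is drawn independently, and $v_t=(z_t,\omega_t)$. If $\mathcal E(X_t,v_t)=1$, then $X_{t+1}$ is uniformly distributed on

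$$\{x : d(x,X_t)=1,\ \mathcal E(x,v_t)=0\}. \tag{2.1}$$

If the answer was right, or if this set is empty, then $X_{t+1}=X_t$.

**Definition 2.1** *A network learns $F$ with mistake bound $B$ if $\mathbb E\sum_{t\ge1}\mathcal E(X_t,v_t)\le B$ for every teacher in $F$, every initial state and every opponent.*

**Definition 2.2** *Let $\tau\le1/2$. The class $F$ is $(q,\tau)$-learnable if there is a randomized algorithm with the following property. It selects $q$ functions $\psi:Z\times\{\pm1\}\to[-1,1]$ adaptively, receives a number for each, and outputs $H:Z\to\{\pm1\}$. For every $f\in F$ and every probability measure $\nu$ on $Z$, if each number is within $\tau$ of $\int\psi(z,f(z))\,d\nu$, then $\nu(H\ne f)\le1/4$ with probability at least $2/3$.*

No bound on running time is part of either definition. Our main result is the following.

**Theorem 2.3**

*a. If $F$ is $(q,\tau)$-learnable, then some network learns $F$ with mistake bound $B$, where $m$, $|\Omega|$ and $B$ are bounded by a polynomial in $n$, $q$ and $1/\tau$. The noise is uniform on $\Omega$.*

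*b. If a network with $m$ weights learns $F$ with mistake bound $B\ge 1$, then $F$ is $(q,\tau)$-learnable with $q$ and $1/\tau$ of order $mB$.*

Suppose that the questions are independent with law $\nu$. Let $\mathbb E_g(x)$ be the mean of $\mathcal E(x,v)$, and let $Q=\{x:\mathbb E_g(x)=0\}$ be the set of correct states.

**Corollary 2.4** *For the network of Theorem 2.3.a, every $\nu$ and every initial state, the orbit almost surely stops at a point of $Q$.*

Indeed, $\sum_t\mathbb E_g(X_t)$ has expectation at most $B$, the space $X$ is finite, and points of $Q$ are absorbing.

Next, suppose that each answer of the teacher is reversed with probability $p$, independently of the past and of the current input. The rule is applied with the reported answer in place of $f(z_t)$.

**Theorem 2.5** *Let $F$ be $(q,\tau)$-learnable, $p_0<1/2$ and $\varepsilon>0$. There are a network and a number $B$, with $m$ and $B$ polynomial in $n,q,1/\tau,1/\varepsilon$ and $1/(1-2p_0)$, such that*

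$$\sum_{t\le N}\Pr\big(h(X_t,v_t)\ne f(z_t)\big)\le\varepsilon N+B$$

*for every $N$, every $p\le p_0$, every $f\in F$, every initial state and every opponent.*

## 2.1 Example

Let the teacher be a Perceptron on the discrete cube of dimension $d$. Its margin may be exponentially small, and then Novikoff's bound is exponentially large.

**Theorem 2.6** *There is a network which learns all halfspaces on the $d$-dimensional cube with a mistake bound polynomial in $d$, and for which $h$ is computed by a circuit of size polynomial in $d$.*

Taking monomials as coordinates gives the same result for polynomial threshold functions of any fixed degree.

## 2.2 Example

Parity functions of $d$ variables can be learned with $d$ mistakes by linear algebra. However, they are $(q,\tau)$-learnable only if $q/\tau=2^{\Omega(d)}$ (Kearns (1998)). By Theorem 2.3.b, every network which learns them by the rule (2.1) has $mB=2^{\Omega(d)}$. So a small mistake bound in the sense of Littlestone (1988) is not sufficient.

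# 3 Learning from one bit of each mistake

**Definition 3.1** *A one-bit learner has a memory $y\in\{\pm1\}^b$, which determines a hypothesis $H_y$ and tests $\psi_{y,1},\dots,\psi_{y,k}$, all mapping $Z$ to $\{\pm1\}$. At each step an opponent, who knows the past, either stops or selects a counterexample, that is, some $z$ with $H_y(z)\ne f(z)$. Then $i$ is drawn uniformly from $\{1,\dots,k\}$, and $y$ is replaced by $\Delta(y,\alpha)$, where $\Delta$ is a fixed map and $\alpha=(i,\psi_{y,i}(z))$ is called the message.*

*The learner has bound $B_0$ if, for every $f\in F$, every initial memory and every opponent, there are at most $B_0$ steps with probability at least $9/10$.*

**Theorem 3.2** *If $F$ is $(q,\tau)$-learnable, it has a one-bit learner with $b,k,B_0$ polynomial in $n,q,1/\tau$.*

We cannot simulate the statistical query algorithm directly, because the opponent may change the distribution between any two queries. We need a hypothesis, and a single list of tests, for which every distribution of counterexamples is informative. Put

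$$\gamma=\frac{\tau}{2(q+1)},\qquad k=\left\lceil\frac{128(n+2)}{\gamma^2}\right\rceil .$$

**Lemma 3.3** *Let $F$ be $(q,\tau)$-learnable and let $G\subset F$ be nonempty. There are $H:Z\to\{\pm1\}$ and $\psi:Z\to\{\pm1\}^k$ with the following property. Put $K_g=\operatorname{conv}\{\psi(z):g(z)\ne H(z)\}$. Then for every $u\in\operatorname{conv}\psi(Z)$, at least $\gamma|G|/8$ of the functions $g\in G$ satisfy $\operatorname{dist}(u,K_g)>\gamma/4$.*

**Proof:** Let $\mathcal P$ be the set of probability measures on $Z\times\{\pm1\}$. For a function $g$, let $\mathcal P_g$ consist of those carried by the graph of $g$. For $P_0\in\mathcal P$, and for a probability measure $\Phi$ on the finite set of functions $Z\times\{\pm1\}\to\{\pm1\}$, put

$$J(\Phi,P_0)=\frac1{|G|}\sum_{g\in G}\ \min_{P\in\mathcal P_g}\ \mathbb E_{\varphi\sim\Phi}|P\varphi-P_0\varphi| .$$

The function $J$ is continuous. It is concave in $\Phi$, being an average of minima of linear functions. It is convex in $P_0$, being an average of distances to convex sets in a seminorm.

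*Step 1.* Call $P_0$ unbiased if $P_0(z,1)=P_0(z,-1)$ for all $z$. We claim that in this case $\max_\Phi J(\Phi,P_0)>\gamma$.

Run the algorithm of Definition 2.2, answering each query $\varphi$ by $P_0\varphi$. Append to its $q$ queries the function $(z,\ell)\mapsto\ell H_0(z)$, where $H_0$ is its output. This gives a random list whose law depends only on $P_0$.

Fix $g\in F$ and $P\in\mathcal P_g$. Consider the legal oracle for $P$ which answers $P_0\varphi$ when $|P\varphi-P_0\varphi|\le\tau$, and $P\varphi$ otherwise. With probability at least $2/3$ the algorithm succeeds with this oracle. Use the same random choices in both runs. On the event of success, either some query in our list has $|P\varphi-P_0\varphi|>\tau$, or the two runs coincide. In the second case the appended function has $P\varphi\ge1/2$ and $P_0\varphi=0$. Hence a uniformly chosen member of the list satisfies

$$\mathbb E|P\varphi-P_0\varphi|\ge\frac{2\tau}{3(q+1)}>\gamma .$$

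Replace it by a random $\pm1$-valued function with the same pointwise mean. By Jensen's inequality the left side does not decrease, and the claim follows.

*Step 2.* We select $H$. The set $\mathcal U=\{P_0:\max_\Phi J(\Phi,P_0)\le\gamma\}$ is compact and convex. By Step 1, its image under the linear map $P_0\mapsto(P_0(z,1)-P_0(z,-1))_{z\in Z}$ does not contain 0. So there is some $w\in\mathbb R^Z$ with

$$\sum_z w(z)\big(P_0(z,1)-P_0(z,-1)\big)>0\quad\text{for all }P_0\in\mathcal U .$$

If $\mathcal U$ is empty, any $w$ will do. Put $H=\operatorname{sign}w$. For $P_0\in\mathcal P_{-H}$ the sum above is at most 0, so $\mathcal P_{-H}$ is disjoint from $\mathcal U$. By the minimax theorem for continuous concave-convex functions on compact convex sets (Sion (1958)), a single $\Phi$ satisfies

$$J(\Phi,P_0)\ge\gamma\quad\text{for all }P_0\in\mathcal P_{-H}. \tag{3.1}$$

*Step 3.* Draw $\varphi_1,\dots,\varphi_k$ independently from $\Phi$, and view them as vectors in $\mathbb R^{2|Z|}$. Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand (1991)) give

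$$\mathbb E\sup_{\|\zeta\|_1\le2}\Big(\mathbb E_\Phi|\langle\varphi,\zeta\rangle|-\frac1k\sum_i|\langle\varphi_i,\zeta\rangle|\Big)\le4\,\mathbb E\Big\|\frac1k\sum_i\epsilon_i\varphi_i\Big\|_\infty\le4\sqrt{\frac{2(n+2)}k}\le\frac\gamma2 .$$

Fix a sample for which the supremum is at most $\gamma/2$, and put $\psi_i(z)=\varphi_i(z,-H(z))$.

Every $u\in\operatorname{conv}\psi(Z)$ equals $(P_0\varphi_i)_i$ for some $P_0\in\mathcal P_{-H}$. Every point of $K_g$ equals $(P\varphi_i)_i$ for some $P\in\mathcal P_g$. Thus

$$\operatorname{dist}(u,K_g)\ge d_g:=\min_{P\in\mathcal P_g}\frac1k\sum_i|P\varphi_i-P_0\varphi_i| .$$

By (3.1) the average of $d_g$ over $G$ is at least $\gamma/2$. Since $d_g\le2$, the proportion of $g$ with $d_g>\gamma/4$ is at least $\gamma/8$. ■

**Proof of Theorem 3.2:** The learner works in rounds of $S$ counterexamples. It keeps a set $G$, initially $F$, and during a round it uses the hypothesis and tests of Lemma 3.3. If $G$ is empty it uses arbitrary ones. For a round with counterexamples $z_t$ and indices $i_t$, put

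$$u=\frac1S\sum_t\psi(z_t),\qquad \hat u_i=\frac kS\sum_{t:\,i_t=i}\psi_i(z_t).$$

The vector $\hat u$ is known from the messages. Since $i_t$ is drawn after $z_t$, the quantity $S(\hat u_i-u_i)$ is a sum of martingale differences bounded by $k$. By Azuma's inequality,

$$\Pr\big(\text{the round is completed and }\|\hat u-u\|_\infty>\eta\big)\le2k\exp\big(-S\eta^2/(2k^2)\big). \tag{3.2}$$

At the end of the round, delete from $G$ every $g$ with $\operatorname{dist}(\hat u,K_g)>\gamma/8$.

Suppose that $\|\hat u-u\|_\infty\le\gamma/8$. Then the teacher is not deleted, because $u\in K_f$. By Lemma 3.3, a proportion at least $\gamma/8$ of $G$ is deleted. This cannot happen in each of the first $M=\lceil8n/\gamma\rceil$ rounds, since $2^n(1-\gamma/8)^M<1$. By (3.2), for a polynomial $S$, the probability that $M$ rounds are completed is at most $1/10$.

The memory is the list of messages received, which determines $G$. It is cleared when its length reaches $MS$, and a string which encodes no shorter list is read as the empty list. From any initial memory, a clearing occurs within $MS$ steps. So $B_0=2MS$ is a bound. ■

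For halfspaces the minimax argument can be replaced by an explicit one. The use of ellipsoids for mistake bounds is due to Maass and Turán (1994). Rescaling by a second moment matrix appears in Dadush, Végh and Zambelli (2020).

**Lemma 3.4** *Halfspaces on the cube have a one-bit learner for which $b,k,B_0$, and the time needed to compute $H_y$, $\psi_{y,i}$ and $\Delta$, are polynomial in the dimension.*

**Proof:** Add a constant coordinate, and let $d$ be the resulting dimension. The teacher is $\operatorname{sign}\langle w,z\rangle$ for an integer vector $w$ with $\langle w,z\rangle\neq0$ on $Z$ and $\log\|w\|=O(d\log d)$ (Muroga (1971)). All points of the Euclidean ball $D$ of radius $1/(2\sqrt d)$ about $w$ define the same function.

The learner keeps an ellipsoid $\{w_0+Au:\|u\|\le1\}$ containing $D$, initially a large ball. It uses $H(z)=\operatorname{sign}\langle w_0,z\rangle$. Put $g(z)=-H(z)A^Tz/\|A^Tz\|$. If $z$ is a counterexample and $w_0+Au\in D$, then $0\le\langle u,g(z)\rangle\le1$. Let $\bar g$ and $\Sigma$ be the averages of $g$ and $gg^T$ over a round. For every such $u$,

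$$\langle u,\Sigma u\rangle\le\langle u,\bar g\rangle,\qquad\text{and}\qquad\operatorname{tr}\Sigma=1 .$$

The tests compare the entries of $g$ and $gg^T$ with the points of a uniform grid in $[-1,1]$. Averaging over the grid recovers each entry up to the order of the mesh. Put $\eta=1/(24d)$. By (3.2), with $k$ and $S$ polynomial, we obtain a vector $\hat g$ and a symmetric matrix $\hat\Sigma$ within $\eta$ of $\bar g$ and $\Sigma$, in the Euclidean and operator norms. The failure probability can be made exponentially small. If either estimate has norm above 2, the round is ignored.

Put $\Gamma=I+\eta\hat\Sigma$ and $u_0=\eta\Gamma^{-1}\hat g/2$. When the estimates are accurate, every $u$ as above satisfies $\langle u,\Gamma u\rangle-\eta\langle u,\hat g\rangle\le1+2\eta^2$, and therefore

$$\langle u-u_0,\Gamma(u-u_0)\rangle\le1+3\eta^2 .$$

The new ellipsoid is defined by this inequality with $1+4\eta^2$ on the right. Since $\det\Gamma\ge(1-\eta^2)^d(1+\eta)$, the square of the volume is multiplied by at most $\exp(6d\eta^2-\eta/2)=\exp(-\eta/4)$. The ellipsoid still contains $D$, so only $O(d^3\log d)$ accurate rounds can be completed.

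Each update multiplies $A$ by a matrix with singular values in $[1/2,2]$. Hence polynomially many digits suffice, the slack $\eta^2$ absorbing the rounding. The memory is stored and cleared as in Theorem 3.2. ■

With a noisy teacher the learner cannot recognize counterexamples. A *sampling learner* is defined like a one-bit learner, except that the opponent may select any $z$. The message is $(i,\psi_{y,i}(z),\ell H_y(z))$, where $\ell$ is the reported answer.

**Lemma 3.5** *Under the assumptions of Theorem 2.5, there is a sampling learner whose memory is cleared every $\Lambda$ steps, with $b,k,\Lambda$ polynomial, and with the following property. For every $p\le p_0$, among the $\Lambda$ questions which follow a clearing, the expected number with $H_y(z)\neq f(z)$ is at most $5\varepsilon\Lambda$.*

**Proof:** We may assume that $\varepsilon\le1/5$. Put $\kappa=\varepsilon(1-2p_0)$ and $\delta=\kappa\gamma/24$. The learner keeps $G$ as before, and also a guess $p'$, initially 0. For a round of length $S$, put

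$$\lambda_t=p-p'+(1-2p)\chi_{\{H(z_t)\ne f(z_t)\}},\qquad U_0=\frac1S\sum_t\lambda_t,\qquad U=\frac1S\sum_t\lambda_t\psi(z_t).$$

The variable $\chi_{\{\ell_t\ne H(z_t)\}}-p'$ has conditional mean $\lambda_t$. So, as in (3.2), the messages give estimates $\hat U_0,\hat U$ which are accurate to $\delta$ in each coordinate with high probability.

If $\hat U_0\ge2\kappa$, the learner updates $G$ as in Theorem 3.2, using $\hat u=\hat U/\hat U_0$. If $G$ becomes empty, it increases $p'$ by $\delta$ and resets $G$ to $F$.

Assume that the estimates are accurate and that $p'\le p$, so that $\lambda_t\geq0$. In a round without an update we have $U_0\le3\kappa$, and $H$ errs on at most $3\varepsilon S$ of the questions.

In a round with an update we have $U_0\ge\kappa$. The point $u=U/U_0$ lies in $\operatorname{conv}\psi(Z)$, and $\|\hat u-u\|_\infty\le\delta/\kappa$. So a proportion at least $\gamma/8$ of $G$ is deleted. If moreover $p-p'<\delta$, then $u$ is a convex combination which gives weight at least $1-\delta/\kappa$ to a point of $K_f$. Then $\operatorname{dist}(\hat u,K_f)\le3\delta/\kappa=\gamma/8$, and $f$ is kept.

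It follows that $p'$ never exceeds $p$, and that there are at most $M'=M(1+1/\delta)$ updates. Clear the memory after $\lceil M'/\varepsilon\rceil$ rounds, and choose $S$ so that all their estimates are accurate with probability at least $1-\varepsilon$. Rounds with an update contribute at most $\varepsilon\Lambda$ errors, the other rounds $3\varepsilon\Lambda$, and the event of an inaccurate estimate $\varepsilon\Lambda$ in expectation. ■

# 4 Proofs of the results from Section 2

**Theorem 4.1** *If $F$ has a one-bit learner with parameters $b,k,B_0$, then some network with uniform noise learns $F$, with $m$, $|\Omega|$ and $B$ polynomial in $b,k,B_0$. The circuit size of $h$ is polynomial in these parameters and in the circuit sizes of $H_y(z)$, $\psi_{y,i}(z)$ and $\Delta$.*

The difficulty is that the rule may flip any weight on which the output depends, so reading the memory tends to destroy it. We protect the memory by storing each bit three times, and by surrounding it with many harmless weights which are more likely to be chosen.

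**The state.** A *spin of multiplicity $W$* is the product of $W$ weights, distinct spins using disjoint sets of weights. The output will depend only on the spins. A spin is *pivotal* if flipping it changes the output on the current input. After a mistake, the rule flips a pivotal spin, chosen with probability proportional to its multiplicity.

Let $\mathcal M$ be the set of the $2k$ messages, and put $r=2b+3$. Integers $W'\ge W\ge|\mathcal M|$ will be chosen later. The spins are as follows.

- For each message there is a spin of multiplicity 1. We write $a\subset\mathcal M$ for the set of messages whose spin is $+1$.
- There are $r$ *registers*, each made of three spins of multiplicity $W$.
- There are two more spins, $s$ and $s'$, of multiplicities $W$ and $W'$.

Let $\sigma_j$ be the majority of register $j$. We read $\sigma$ as $(y,y',\pi)$. Here $y,y'\in\{\pm1\}^b$, and the *phase* $\pi\in\mathbb Z_8$ is written in a cyclic Gray code, so that $\pi$ and $\pi+1$ differ in one register.

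A register is *closed* if its three spins agree, and *open* otherwise. A flip in a closed register opens it. A flip in an open register either closes it, or *turns* it, which means that it changes $\sigma_j$ and leaves the register open. Opening and closing do not change $\sigma$.

A state is *listening* if $\pi\in\{0,1\}$ and $a=\emptyset$. It is *idle* if $\pi=1$ and $a=\emptyset$. The register $\mathrm{next}(\sigma,a)$ is defined as follows.

- It is undefined if the state is idle, or if $\pi=4$ and $a\ne\emptyset$.
- If $\pi=2$ and $y'\ne\Delta(y,\alpha)$, it is the first register of $y'$ in which these differ. Here $\alpha$ is the first element of $a$, or a fixed message if $a=\emptyset$.
- If $\pi=3$ and $y\neq y'$, it is the first register of $y$ in which these differ.
- In all other cases it is the register which changes $\pi$ to $\pi+1$.

**The output.** The noise $\omega$ consists of two signs $c,c'$ and one of the $r+2k+2$ *modes* listed below, all independent and uniform. In an idle state, $h=sH_y(z)$ in every mode other than Listen. In all remaining cases $h$ is given by the table.

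| Mode | Condition | $h$ if it holds | $h$ otherwise |
|---|---|---|---|
| Listen | $\pi\in\{0,1\}$ and $a=\{(i,\psi_{y,i}(z))\}$ for some $i$ | $cs$ | $H_y(z)$ |
| Erase$(\alpha)$, $\alpha\in\mathcal M$ | $\pi=4$ and $\alpha\in a$ | $c$ | $c's$ |
| Close$(j)$, $j\le r$ | register $j$ is open | $cs\sigma_j$ | $c'ss'$ |
| Open | exactly one register is open, and it is $\mathrm{next}(\sigma,a)$ | $c'ss'$ | $cs$ |

The claim about circuit size is clear from this description.

A step is a *major fault* if $s'$ is pivotal and another spin is flipped. It is a *minor fault* if $s$ is pivotal and a message spin is flipped. The spins other than $s'$ have total multiplicity at most $(3r+2)W$. So, given the past and the question,

$$\Pr(\text{major fault})\le(3r+2)W/W',\qquad\Pr(\text{minor fault})\le|\mathcal M|/W. \tag{4.1}$$

**Lemma 4.2**

*a. Except by a major fault, a register is opened only if all registers are closed and it is $\mathrm{next}(\sigma,a)$.*

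*b. Except by a minor fault, $a$ changes only by losing an element while $\pi=4$, or by becoming a singleton in mode Listen while $\pi\in\{0,1\}$.*

**Proof:** Opening register $j$ preserves $\sigma$ and $a$. So it can change $h$ only in a state which is not idle, in mode Close$(j)$ or Open. In mode Close$(j)$ the spin $s'$ is pivotal, and the same is true in mode Open when its condition holds. What remains is a flip which makes the condition of Open true. This proves (a).

The spin $s$ is pivotal except in two cases. The first is mode Erase$(\alpha)$ when its condition holds, and there the only message spin which can be pivotal is that of $\alpha$. The second is mode Listen when its condition fails, and there a message spin can be pivotal only if its flip makes the condition true. This proves (b). ■

We call the first change in (b) an *erasure*. We call the second a *reception* if $a$ was empty. Just before a reception the output is $H_y(z)$, so $z$ is a counterexample. The $k$ spins of the messages $(i,\psi_{y,i}(z))$ are pivotal together, and no other message spin is pivotal. Hence, given the past, the input and the occurrence of a reception, the index $i$ is uniform.

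An *advance* occurs when a register closes with a majority different from the one it had when it was opened. Advances, erasures and receptions are called *events*. Put $L=2b+|\mathcal M|+12$.

**Lemma 4.3** *Start with all registers closed, and follow the orbit up to its first fault. Then:*

*a. At most one register is open, and in a listening state the registers of $y$ are closed.*

*b. If $\alpha$ is received while the memory is $y$, then at the next reception the memory is $\Delta(y,\alpha)$.*

*c. An initial part of the orbit with $T$ receptions contains at most $(T+1)L$ events.*

**Proof:** By Lemma 4.2.a, the orbit repeatedly opens $\mathrm{next}(\sigma,a)$, possibly turns it several times, and closes it. Call the phase at the last time all registers were closed the *settled phase*. The current phase equals the settled phase or exceeds it by 1. A register of $y$ is open only in phase 3, which gives (a).

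At a reception the settled phase is 7, 0 or 1. By Lemma 4.2.b, $a$ then remains $\{\alpha\}$ until the current phase is 4. Before this happens, settled phase 2 has written $\Delta(y,\alpha)$ into $y'$, and settled phase 3 has copied it into $y$. Phase 4 is left only with $a=\emptyset$. After that, $y$ cannot change before phase 1 is left, which requires a new reception. This gives (b).

Since phase 4 is left only with $a=\emptyset$, and phase 1 only with $a\neq\emptyset$, a stretch without a reception advances the settled phase at most 12 times. It visits each of phases 2 and 3 at most once, with at most $b$ other advances in each. It also contains at most $|\mathcal M|$ erasures, and at most one if it follows a reception. This gives (c). ■

Put $\theta=1/((3r+2)|\Omega|)$. This number does not depend on $W$ or $W'$.

**Lemma 4.4** *Given the past and the question $z$, each of the following moves has probability at least $\theta$.*

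1. *In a state which is not idle and has all registers closed: opening $\mathrm{next}(\sigma,a)$ if it is defined, and an erasure otherwise.*
2. *In a state which is not idle and has an open register $j$: closing $j$; flipping $s$; and turning $j$, if the resulting state is not idle.*
3. *If $H_y(z)=f(z)$: flipping $s$ in an idle state with $s=-1$; and turning an open register so as to enter the set of idle states, when $s=1$.*
4. *If $H_y(z)\ne f(z)$, in a listening state whose registers of $y$ are closed: a reception.*

*Without the condition on the registers of $y$, move 4 has probability at least $\theta/W$.*

**Proof:** For a spin of multiplicity $W$, it suffices to find one value of $\omega$ for which the answer is wrong, the spin is pivotal, and $s'$ is not pivotal.

For opening use mode Open, and for closing use Close$(j)$. In both cases $c$ controls the present output and $c'$ controls the output after the move. The other moves in 2 are pivotal in mode Close$(j)$, and $c$ can be chosen so that the answer is wrong. For the first move in 3, use any mode other than Listen. For the second, use Close$(j)$. The register turned is a phase register, so the new output is $H_y(z)$, which is right.

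For an erasure, use Erase$(\alpha)$ with $\alpha\in a$, and choose $c,c'$ so that $c$ is wrong and $c's$ is right. Then the spin of $\alpha$ is the only pivotal one.

For a reception, use Listen with $cs=f(z)$. If the registers of $y$ are closed, only message spins are pivotal. In any case $s'$ is not pivotal, which gives the last assertion. ■

**Proof of Theorem 4.1:** Call a step *quiet* if the state is idle, $s=1$ and $H_y(z)=f(z)$. This is decided before $\omega$ is drawn. In a quiet step the answer is right in every mode, and nothing moves. We discard the quiet steps and bound the number of the others. If no further step remains, we say that the orbit *ends*.

Suppose first that some register is open. We claim that with probability at least $\theta^3/W$, within three steps a register is closed or the orbit ends. If the state is not idle, use move 2. If it is idle and $z$ is a counterexample, use a reception and then move 2. Otherwise $s=-1$. Then flip $s$, after which the next step has a counterexample.

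By Lemma 4.2.a, as long as some register is open, their number increases only by a major fault. So the expected number of steps until all registers are closed, or a major fault occurs, or the orbit ends, is at most $3rW/\theta^3$.

From the time when all registers are closed, Lemma 4.3 applies up to the next fault. We claim that from each state of this part of the orbit, with probability at least $\theta^4$, within four steps an event occurs or the orbit ends. Whenever the state is listening and $z$ is a counterexample, use move 4. In the other cases proceed as follows.

- In an idle state, flip $s$ to 1. The next step then has a counterexample.
- In a state which is not idle, has all registers closed and has no next register, use an erasure.
- Otherwise, perform whatever remains of opening, turning and closing the next register, which produces an advance. The only exception is when the turn would enter an idle state. Then the present state is listening, so $H_y(z)=f(z)$. Flip $s$ to 1 if necessary, and turn by move 3. The next step then has a counterexample.

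This proves the claim. By Lemma 4.3.c, the expected number of steps until there have been $B_0+1$ receptions, or a fault occurs, or the orbit ends, is at most $4(B_0+2)L/\theta^4$.

By Lemma 4.3.b and the uniformity of the index, the receptions form a run of the one-bit learner, from some initial memory, against a randomized opponent. So the probability of $B_0+1$ receptions before a fault is at most $1/10$.

Now put, in this order,

$$N_2=\frac{40(B_0+2)L}{\theta^4},\quad W=10|\mathcal M|N_2,\quad N_1=\frac{30rW}{\theta^3},\quad W'=10(3r+2)W(N_1+N_2).$$

If there are more than $N_1+N_2$ steps, then one of the following has happened:

- a major fault occurred in the first $N_1+N_2$ steps;
- the first waiting time above exceeded $N_1$;
- a minor fault occurred in the $N_2$ steps after it;
- the second waiting time exceeded $N_2$;
- the second part contained $B_0+1$ receptions before a fault.

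By (4.1), Markov's inequality and the bound of the learner, each has probability at most $1/10$. Thus the orbit ends within $N_1+N_2$ steps with probability at least $1/2$. This holds for every initial state and every opponent, so it may be applied repeatedly. Hence $B=2(N_1+N_2)$ is a mistake bound. ■

**Proof of Theorems 2.3 and 2.6:** Theorem 2.3.a follows from Theorems 3.2 and 4.1. Theorem 2.6 follows from Lemma 3.4 and Theorem 4.1.

For Theorem 2.3.b, let the questions be independent with law $\nu$, and fix an initial state. Put $N=\lceil48B\rceil$ and $\tau=1/(12mN)$. At a given state, the probability $p_j$ that weight $j$ is flipped is a statistical query. Subtracting $\tau$ from the answer and taking the positive part gives a number in $[p_j-2\tau,p_j]$. Using these numbers, we simulate $N$ stages with $mN$ queries. The simulation can be coupled to agree with the true orbit with probability at least $1-2mN\tau=5/6$.

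Choose $t\le N$ uniformly. By Markov's inequality, $\Pr(\mathbb E_g(X_t)>1/8)\le8B/N\le1/6$. Output $z\mapsto\operatorname{sign}\mathbb E_\omega h(X_t,z,\omega)$, whose error is at most $2\mathbb E_g(X_t)$. ■

**Proof of Theorem 2.5:** Assume that $\varepsilon\le1/5$. We use the sampling learner of Lemma 3.5, so now $|\mathcal M|=4k$, and make three changes in the network.

First, we drop the special output of idle states, so the table applies everywhere. Second, in mode Listen we put $h=cs$ if $\pi\in\{0,1\}$ and $a=\{(i,\psi_{y,i}(z),c')\}$ for some $i$, and $h=-c'H_y(z)$ otherwise. Third, we add a mode Answer, in which $h=H_y(z)$.

The modes Erase, Close and Open share probability $\varepsilon$ equally. Listen has probability $4\rho$ and Answer has the rest, where

$$\theta=\frac{\varepsilon}{4(r+|\mathcal M|+1)(3r+2)},\qquad\rho=\frac{\varepsilon\theta^3}{3L}.$$

In mode Answer only a turn can change the output, so Lemmas 4.2 and 4.3 remain valid. Closing or turning an open register now has probability at least $\theta$ in every state, and move 1 of Lemma 4.4 has the same bound.

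Consider a listening state whose registers of $y$ are closed, and let $\ell$ be the reported answer. A reception occurs exactly when the mode is Listen, $c'=\ell H_y(z)$ and $cs=\ell$. This has probability $\rho$, whatever $z$ and $\ell$ are. So the receptions form a run of the sampling learner, with the same noise rate $p$.

Consider a window of

$$N_0=\left\lceil\varepsilon^{-1}\big(2\Lambda/\rho+(3L+r)/\theta^3+2\big)\right\rceil$$

stages, starting from any state. Choose $W$ and $W'$ by (4.1) so that the window contains a fault with probability at most $\varepsilon$. We count the stages at which the output may differ from $f(z_t)$.

- The stages from the first fault on number at most $\varepsilon N_0$ in expectation. The remaining counts concern earlier stages.
- Closing all the registers takes at most $r/\theta$ stages in expectation. The last two counts concern later stages.
- The mode differs from Answer in at most $2\varepsilon N_0$ stages in expectation.
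- From a state which is not listening, an event occurs within three stages with probability at least $\theta^3$. The expected number of events is at most $(\rho N_0+1)L$. So there are at most $3(\rho N_0+1)L/\theta^3+2$ such stages in expectation.
- Each listening stage with $H_y(z)\neq f(z)$ gives a reception with probability $\rho$. There are at most $\Lambda$ receptions before the first clearing, and at most $\rho N_0/\Lambda+1$ clearings in expectation. By Lemma 3.5, the expected number of receptions with $H_y(z)\ne f(z)$ is at most $5\varepsilon\rho N_0+2\Lambda$. So there are at most $5\varepsilon N_0+2\Lambda/\rho$ such stages in expectation.

The total is at most $10\varepsilon N_0$. Dividing time into windows gives at most $10\varepsilon(N+N_0)$ expected errors in $N$ stages. It remains to replace $\varepsilon$ by $\varepsilon/10$. ■

# 5 Discussion

Mendelson (2001) describes his 0-temperature process in two ways. In his Section 5, the new state is uniform among the nearby states which answer the input correctly. With step 1 on the cube, this is the rule (2.1), and it coincides with the OLGA. In his defining formula, however, the normalizing constant does not depend on the input. Up to holding times, that amounts to proposing a nearby state $x'$ and accepting it with probability

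$$\mathcal E(x,v)\exp\big(-\mathcal E(x',v)/T_t\big). \tag{5.1}$$

The two rules have very different power. Let $\operatorname{mc}(F)$ be the margin complexity of $F$. It is the least number for which there are vectors $\xi_z,w_f$ in a Euclidean unit ball with $f(z)\langle w_f,\xi_z\rangle\ge1/\operatorname{mc}(F)$ for all $z$ and $f$. The passage from correlations to margins below follows Feldman (2008).

**Proposition 5.1** *Consider any network, a uniform initial state, symmetric proposal kernels, and acceptance probabilities (5.1) with any fixed sequence $T_t\ge0$. For some $f\in F$, and independent questions from some law $\nu$, the expected number of mistakes is at least $(\operatorname{mc}(F)-2)/8$.*

**Proof:** Let $\mu$ be uniform on $X$, put $\bar h_x(z)=\mathbb E_\omega h(x,z,\omega)$, and let

$$A=\int|1-2\mathbb E_g(x)|\,d\mu=\max_{|\beta|\le1}\iint\beta(x)f(z)\bar h_x(z)\,d\nu\,d\mu .$$

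Suppose that $A>1/\operatorname{mc}(F)$ for all $f$ and $\nu$. By the minimax theorem, each $f$ then has a single $\beta$ which works for every $z$. The functions $\beta$ and $x\mapsto\bar h_x(z)$ lie in the unit ball of $L_2(\mu)$, and this contradicts the definition of $\operatorname{mc}(F)$. So we may fix $f$ and $\nu$ with $A\le1/\operatorname{mc}(F)$.

The mean acceptance probabilities of $x\to x'$ and $x'\to x$ differ by $\mathbb E_g(x)-\mathbb E_g(x')$. Hence one stage moves $\mu$ by at most $A$ in $\ell_1$, and the law of $X_t$ is within $(t-1)A$ of $\mu$. The probability of a mistake at stage $t$ is therefore at least $(1-tA)/2$. This is at least $1/4$ for $t\le\operatorname{mc}(F)/2$. ■

Halfspaces on the cube have margin complexity $2^{\Omega(d)}$ (Goldmann, Håstad and Razborov (1992), Sherstov (2008); see Daniely and Feldman (2019) for this formulation). So the rule (5.1) needs exponentially many mistakes on every network, while the rule (2.1) needs polynomially many on the network of Theorem 2.6. The reason is that in (2.1) the pivotal weights compete with each other, which allows one move to suppress another.

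For independent examples, Ben-David and Dichterman (1998) showed that reading a few bits of each example is equivalent to asking statistical queries. Theorem 2.3.b is their simulation. Answering queries from a reference measure, as in Step 1 of Lemma 3.3, is standard, and Feldman (2017) uses it to characterize statistical query complexity. These results concern a distribution which stays fixed during learning. We know of no earlier result which, like Theorem 3.2, passes from them to adversarial counterexamples.

There are also earlier universality theorems for simple learning rules. In the evolvability model of Valiant (2009), Feldman (2008, 2009) simulates correlational queries with the 0-1 loss, and all statistical queries with the quadratic loss. He also uses restarts to handle an arbitrary initial state. There the mutations are produced by a specially designed algorithm, and with the 0-1 loss even conjunctions cannot be evolved under all distributions (Feldman (2011)). Abbe and Sandon (2020) and Abbe et al. (2021) simulate general learning algorithms by gradient descent, on a designed network with a designed initialization. All of these use independent examples and reach an approximation of the teacher. In Theorem 2.3 neither the moves nor the initial state are designed, the questions are arbitrary, and the mistakes stop.

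# 6 Concluding remarks

The locality assumption is absent from our results because the network may be chosen. For a prescribed network it cannot simply be dropped, as the examples in Mendelson (2001) show. Our networks are artificial and the polynomials are large. For a standard architecture, Theorem 2.3 gives only a necessary condition.

The proof of Lemma 3.3 is not constructive. We do not know whether an efficient statistical query algorithm always yields an efficient one-bit learner. By Theorem 4.1, that would give a network of polynomial circuit size.

Finally, the network of Theorem 2.3 uses logarithmically many random bits per question, although its final answers do not depend on them. We do not know whether these bits can be removed.

## References

**Abbe, E., Kamath, P., Malach, E., Sandon, C., Srebro, N. (2021)** On the power of differentiable learning versus PAC and SQ learning, NeurIPS; arXiv:2108.04190

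**Abbe, E., Sandon, C. (2020)** On the universality of deep learning, NeurIPS

**Ben-David, S., Dichterman, E. (1998)** Learning with restricted focus of attention, Journal of Computer and System Sciences, 56, 277-298

**Dadush, D., Végh, L., Zambelli, G. (2020)** Rescaling algorithms for conic feasibility, Mathematics of Operations Research, 45, 732-754

**Daniely, A., Feldman, V. (2019)** Locally private learning without interaction requires separation, NeurIPS; arXiv:1809.09165

**Feldman, V. (2008)** Evolvability from learning algorithms, STOC

**Feldman, V. (2009)** Robustness of evolvability, COLT

**Feldman, V. (2011)** Distribution-independent evolvability of linear threshold functions, COLT; arXiv:1103.4904

**Feldman, V. (2017)** A general characterization of the statistical query complexity, COLT; arXiv:1608.02198

**Goldmann, M., Håstad, J., Razborov, A. (1992)** Majority gates vs. general weighted threshold gates, Computational Complexity, 2, 277-300

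**Kearns, M. (1998)** Efficient noise-tolerant learning from statistical queries, Journal of the ACM, 45, 983-1006

**Kim, J.W., Sompolinsky, H. (1996)** On-line Gibbs learning, Physical Review Letters, 76, 3021-3024

**Ledoux, M., Talagrand, M. (1991)** Probability in Banach Spaces, Springer

**Littlestone, N. (1988)** Learning quickly when irrelevant attributes abound, Machine Learning, 2, 285-318

**Maass, W., Turán, G. (1994)** How fast can a threshold gate learn?, in Computational Learning Theory and Natural Learning Systems, Vol. 1, MIT Press

**Mendelson, S. (2001)** A new on-line learning model, Neural Computation, 13, 935-957

**Muroga, S. (1971)** Threshold Logic and its Applications, Wiley

**Novikoff, A. (1962)** On convergence proofs on perceptrons, Symposium on the Mathematical Theory of Automata, 615-622

**Sherstov, A. (2008)** Halfspace matrices, Computational Complexity, 17, 149-178

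**Sion, M. (1958)** On general minimax theorems, Pacific Journal of Mathematics, 8, 171-176

**Valiant, L. (2009)** Evolvability, Journal of the ACM, 56, Article 3
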